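# Singular G-Wishart Distributions and Gindikin's Theorem for Non-decomposable Graphs

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The G-Wishart distribution, the conjugate prior for the concentration matrix of a Gaussian graphical model, has a density when its shape parameter $\delta$ is positive. For the complete graph on $p$ vertices, Gindikin's theorem states that analytic continuation in $\delta$ yields further, singular, distributions exactly at $\delta=0,-1,\ldots,1-p$. We study the same question for arbitrary graphs, where the normalizing constant has no closed form. We prove that if $G$ is $145(j+1)^2$-connected, then the shapes above $-j$ that yield a distribution are precisely the positive numbers and the integers $0,-1,\ldots,1-j$. The quadratic order of the connectivity is optimal. For two cliques of size $n$ joined by a perfect matching, and an integer $r\ge2$ with $r(r-1)<n<r(r+1)$, there is a singular distribution at $\delta=1-r-n/r$. Singular shapes therefore take every rational value modulo one. For decomposable graphs we find all the singular shapes, and they are integers.

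Key words: analytic continuation, Gaussian graphical model, Gindikin set, G-Wishart distribution, non-decomposable graph, normalizing constant, orthogonal representation, vertex connectivity

## 1. Introduction

Conjugate Bayesian analysis of the Gaussian graphical model with graph $G$ is based on the kernel $|K|^{(\delta-2)/2}\exp\{-\mathrm{tr}(KD)/2\}$, where $K$ is positive definite and vanishes at the missing edges of $G$. Roverato (2002) showed that the resulting G-Wishart distribution extends the hyper inverse Wishart distribution of Dawid & Lauritzen (1993) to all graphs. He also pointed out that its hyperparameter space had not been identified in the non-decomposable case. It follows from Atay-Kayis & Massam (2005) that the kernel is integrable for all $\delta>0$, and it is not integrable otherwise.

For the complete graph this is only part of the hyperparameter space. The Laplace transform of the Wishart distribution is an entire function of $\delta$. It is the transform of a probability distribution if and only if $\delta$ belongs to
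$$\Delta_p=\{0,-1,\ldots,1-p\}\cup(0,\infty)$$
(Gindikin, 1975; Faraut & Korányi, 1994, ch. VII). The discrete part of this set gives the singular Wishart distributions. Their counterparts for a graph are distributions on rank-deficient concentration matrices with prescribed zeros, which are the parameters of intrinsic autoregressions (Besag & Kooperberg, 1995). This paper asks for which shapes such distributions exist. We call the set of all admissible shapes the Gindikin set $\Delta(G)$.

Earlier results of this kind rest on an explicit Laplace transform. One is available for homogeneous cones (Gindikin, 1975; Ishi, 2000; Graczyk & Ishi, 2014). One is also available for decomposable graphs, where domains of integrability with several shape parameters were studied by Letac & Massam (2007) and Ben-David & Rajaratnam (2014). For non-decomposable graphs, Uhler *et al.* (2018) and Wong *et al.* (2024) gave representations of the normalizing constant for positive shapes.

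The possible supports have been studied in graph theory. Lovász *et al.* (1989) proved that $G$ is $\kappa$-connected exactly when some positive semidefinite matrix with the zero-pattern of $G$ is the Gram matrix of vectors in general position in $\mathbb R^{p-\kappa}$. Kunszenti-Kovács *et al.* (2024) constructed a canonical measure on such orthogonal representations and observed that its mass can be infinite. The first result suggests that a $\kappa$-connected graph should follow Gindikin's pattern down to about $\delta=-\kappa$. This is true for decomposable graphs. We show that in general the correct order is $-\sqrt\kappa$.

Theorem 1 states that $\Delta(G)\cap(-j,\infty)=\Delta_j$ for every $145(j+1)^2$-connected graph. There is no condition on the number of vertices, and the graph need not contain a triangle. Theorem 2 gives, for every $\kappa\ge3$, a $\kappa$-connected graph with a singular G-Wishart distribution at a non-integer shape above $-2\sqrt{\kappa+1}$. The smallest of these graphs is the triangular prism, with $\delta=-5/2$. We do not determine the whole of $\Delta(G)$ for a general non-decomposable graph.

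The main tool is an elimination of the vertices, as in Roverato's triangular completion, in an order that is allowed to depend on the matrix. An inequality for submodular functions on highly connected graphs shows that a good order always exists. This gives negative moments of principal minors, and these control the analytic continuation.

Section 2 contains the notation and the published results that we use. Section 3 defines the Gindikin set, gives its general properties and determines it for decomposable graphs. Theorem 1 is proved in section 4 and theorem 2 in section 5. Section 6 is a short discussion. The two estimates behind theorem 1 are proved in the appendix.

## 2. Notation

### 2.1. Graphs and matrices

Let $G$ be an undirected graph with vertex set $V$, where $|V|=p$. The set of neighbours of $v$ is $\mathrm{bd}(v)$ and the subgraph induced by $A\subseteq V$ is $G_A$. The graph is $\kappa$-connected if $p>\kappa$ and it remains connected after the removal of any set of fewer than $\kappa$ vertices. Given an ordering of $V$, we write $\nu_i$ for the number of neighbours of $i$ that follow $i$.

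The set of positive definite matrices indexed by $V$ is $M^+$. The subset of those that vanish at the missing edges is $M^+(G)$, and $dK$ is Lebesgue measure on the free entries of $K=\{k_{vw}\}$. We abbreviate $K_{AA}$ to $K_A$, and an empty determinant equals one. Throughout,
$$s=(\delta-2)/2,\qquad I_G(\delta,D)=\int_{M^+(G)}|K|^{s}e^{-\mathrm{tr}(KD)/2}\,dK,\qquad D\in M^+ .$$
The transform of a measure $\mu$ on positive semidefinite matrices is the function $D\mapsto\int e^{-\mathrm{tr}(KD)/2}\mu(dK)$ on $M^+$.

The sign $\lesssim$ denotes inequality up to a constant that may depend on the graph, on $D$, on fixed exponents and on a compact range for $\delta$. The sign $\propto$ denotes equality up to a positive factor that is free of $D$ and of the variables of integration.

### 2.2. Known results

R.1 For $n\times n$ matrices and $\delta>0$,
$$\int_{W>0}|W|^se^{-\mathrm{tr}(WD)/2}dW=w_n(\delta)|D|^{-(\delta+n-1)/2}.$$
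Here $w_n(\delta)$ is $\prod_{i=0}^{n-1}\Gamma\{(\delta+i)/2\}$ times an entire function without zeros. The formula extends to complex symmetric $D$ with positive definite real part. For an integer $\nu\ge0$, $|D|^{-\nu/2}$ is proportional to the transform of the image of Lebesgue measure on $\mathbb R^{n\times\nu}$ under $X\mapsto XX^{\mathrm T}$.

R.2 The function equal to $|K|^s$ on $M^+(G)$ and to zero elsewhere extends meromorphically to all $\delta\in\mathbb C$ as a tempered distribution $T_\delta$. Its poles lie in finitely many decreasing arithmetic progressions of rational numbers (Bernstein, 1972; Kashiwara, 1976). In particular $I_G(\cdot,D)$ is meromorphic.

R.3 If the transforms of a sequence of positive measures converge to a finite limit at every $D\in M^+$, then the limit is the transform of a positive measure. After multiplication by $e^{-\mathrm{tr}(K)/2}$ the measures converge weakly. This is the continuity theorem for Laplace transforms.

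R.4 If $G$ is $(p-N)$-connected, there are vectors $v_i\in\mathbb R^N$, $i\in V$, such that non-adjacent vertices have orthogonal vectors and any $N$ of the vectors are linearly independent (Lovász *et al.*, 1989).

R.5 If $G$ is $m$-connected, $|R|\ge m$ and $x\notin R$, there are $m$ paths from $x$ to $R$ that are disjoint apart from $x$, each meeting $R$ only in its last vertex. This is the fan version of Menger's theorem (Diestel, 2017, sect. 3.3).

## 3. The Gindikin set of a graph

For real $\delta$ put
$$\Lambda_\delta(D)=\lim_{z\to\delta}\frac{I_G(z,D)}{I_G(z,I)} .$$
The Gindikin set $\Delta(G)$ consists of those $\delta$ for which $\Lambda_\delta$ is finite on $M^+$ and is the transform of a positive measure $\mu_\delta$ on the closure of $M^+(G)$. For such $\delta$, the G-Wishart distribution with parameters $(\delta,D)$ is
$$e^{-\mathrm{tr}(KD)/2}\mu_\delta(dK)/\Lambda_\delta(D).$$
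For the complete graph $\Lambda_\delta(D)=|D|^{-(\delta+p-1)/2}$, so that $\Delta(G)=\Delta_p$.

We begin with a form of the bound given by triangular completion (Roverato, 2002; Atay-Kayis & Massam, 2005).

**Lemma 1**

*Let $\delta>0$. Let $U$ range over the positive definite matrices that have arbitrary prescribed values at the missing edges of $G$. Whatever these values are,*
$$\int|U|^se^{-\mathrm{tr}(U)/2}dU\le\prod_{i=1}^p2^{(\delta+\nu_i)/2}(2\pi)^{\nu_i/2}\,\Gamma\{(\delta+\nu_i)/2\}.$$

*Proof.* Let $(\lambda,b^{\mathrm T})$ be the first row of $U$ and $U'$ the Schur complement of $\lambda$. Then $|U|=\lambda|U'|$ and $\mathrm{tr}\,U=\lambda+\|b\|^2/\lambda+\mathrm{tr}\,U'$. Given $(\lambda,b)$, the matrix $U'$ again has prescribed values at the missing edges, so induction applies to it. Omit the prescribed entries of $b$ from $\|b\|^2$. Integration over the $\nu_1$ free entries and over $\lambda$ then gives the first factor. ∎

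**Proposition 1**

*For every graph, $\Delta(G)$ is the union of $(0,\infty)$ and a finite set of rational numbers in $[-d,0]$, where $d$ is the minimum degree. Each $\delta\le0$ in $\Delta(G)$ is a pole of $I_G(\cdot,I)$, and $\mu_\delta$ is then carried by singular matrices.*

*Proof.* Lemma 1 gives $(0,\infty)\subseteq\Delta(G)$. Let $\delta\le0$ belong to $\Delta(G)$, and let $T^*$ be the leading Laurent coefficient of $T_z$ at $z=\delta$. Its transform $L$ is not identically zero. As $\Lambda_\delta$ is finite, we must have $L(I)\ne0$ and $\mu_\delta=T^*/L(I)$.

If $T_z$ were regular at $\delta$, then $\mu_\delta$ would be a non-zero multiple of $|K|^sdK$ on $M^+(G)$. Integration over $k_{11}$ shows that its transform would be infinite. Hence $T_z$ has a pole, and $T^*$ vanishes on $M^+(G)$. Since $L(I)\neq0$, the function $I_G(\cdot,I)$ also has a pole.

Rescaling one row and column of $K$ gives $\Lambda_\delta\{\mathrm{diag}(t,1,\ldots,1)\}=t^{-(\delta+|\mathrm{bd}(1)|)/2}$. This must be non-increasing in $t$. The same holds at every vertex, so $\delta\ge-d$. Finiteness and rationality follow from R.2. ∎

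Now let $C$ be a complete set of $n$ vertices and let $A=V\setminus C$. Write $K=K^\circ+W$. Here $W=K_C-K_{CA}K_A^{-1}K_{AC}$ is padded with zeros, and $K^\circ$ is positive semidefinite of rank $p-n$. The matrix $K^\circ$ is a function of $(K_A,K_{AC})$, and $W$ ranges freely over the positive definite matrices. With $dK^\circ=dK_A\,dK_{AC}$, R.1 gives, for $\delta>0$,
$$I_G(\delta,D)=w_n(\delta)\,|D_C|^{-(\delta+n-1)/2}\,Z(\delta,D),\qquad Z(\delta,D)=\int|K_A|^se^{-\mathrm{tr}(K^\circ D)/2}dK^\circ. \tag{1}$$
This is the collapsibility property of Roverato (2002, lem. 1). It is useful here because $Z$ has a positive integrand and can converge for negative $\delta$.

**Lemma 2**

*Suppose that $Z(\delta,I)<\infty$ for all $\delta>\delta_*$, where $\delta_*\ge-n$. Then $\Delta(G)$ and $\Delta_n$ coincide on $(\delta_*,\infty)$. For integers $\delta\in(\delta_*,0]$, the measure $\mu_\delta$ is carried by matrices of rank at most $p+\delta-1$.*

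*Proof.* If $D\ge aI$, then $Z(\delta,D)\le Z(\delta,aI)$, which is a power of $a$ times $Z(\delta,I)$. Thus $Z(\cdot,D)$ is holomorphic for $\mathrm{Re}\,\delta>\delta_*$, and (1) holds there. All poles in this region are integers, so proposition 1 excludes the negative non-integers. For $\delta>\delta_*$,
$$\Lambda_\delta(D)=|D_C|^{-(\delta+n-1)/2}Z(\delta,D)/Z(\delta,I). \tag{2}$$
If $\delta$ is an integer then $\nu=\delta+n-1\ge0$. In that case (2) is the transform of a positive measure on the matrices $K^\circ+XX^{\mathrm T}$ with $X\in\mathbb R^{n\times\nu}$. ∎

**Proposition 2**

*Suppose that $V$ can be ordered so that the last $j+1$ vertices form a complete set $C$ and $\nu_i\ge j$ for all $i\notin C$. Then $\Delta(G)\cap[-j,\infty)=\Delta_{j+1}$.*

*Proof.* The recursion in lemma 1, stopped after the vertices of $A$, gives $Z(\delta,I)\lesssim\prod_{i\in A}\Gamma\{(\delta+\nu_i)/2\}$ for $\delta>-j$. Lemma 2 therefore applies with $\delta_*=-j$. As $\delta\downarrow-j$, the first factor in (2) tends to one. The ratio $Z(\delta,D)/Z(\delta,I)$ stays bounded by the scaling argument above, and it converges by R.2. Hence $-j\in\Delta(G)$ by R.3. ∎

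Every connected graph with an edge satisfies the hypothesis with $j=1$: order the vertices by decreasing distance from that edge.

**Proposition 3**

*If $G$ is decomposable and its smallest maximal clique has $c$ vertices, then $\Delta(G)=\Delta_c$.*

*Proof.* Let $C_l$ be a perfect sequence of maximal cliques with separators $S_l$, where $S_1=\emptyset$. The constant $I_G$ is the product of the integrals R.1 for the cliques, divided by those for the separators (Dawid & Lauritzen, 1993; Roverato, 2002). Its poles are therefore integers, and
$$\Lambda_\delta(D)=\prod_l|D_{C_l}|^{-(\delta+|C_l|-1)/2}\,|D_{S_l}|^{(\delta+|S_l|-1)/2}.$$

Let $\delta\in[1-c,0]$ be an integer. If $\delta+|S_l|-1\le0$, the $l$th factor is a product of two Wishart transforms. Otherwise it is proportional to the convergent integral $Z(\delta,D)$ for the complete graph on $C_l$ and its subset $S_l$. In both cases it is the transform of a positive measure, so $\delta\in\Delta(G)$.

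Now let $\delta<1-c$. Take a unit vector $u$ whose support is a maximal clique of size $c$, and put $D=I-(1-\varepsilon)uu^{\mathrm T}$. As $\varepsilon\to0$, only the determinant of that clique tends to zero, so $\Lambda_\delta(D)\to0$. The transform of a positive measure would satisfy $\Lambda_\delta(D)\ge\Lambda_\delta(I)=1$. ∎

## 4. Highly connected graphs

A large sparse graph need not have an ordering as in proposition 2 with $j\ge2$, however high its connectivity. We replace such an ordering by two estimates for principal submatrices.

### 4.1. Negative moments of principal submatrices

In the next two lemmas $G$ is $m$-connected, $R$ is a proper subset of $V$ with $|R|\ge m$, and $Y=V\setminus R$.

**Lemma 3**

*If $m\ge30$, $\delta>0$ and $0\le t\le\sqrt m/12$, then*
$$\int_{M^+(G)}|K|^s\,|K_Y|^{-t}\,e^{-\mathrm{tr}(K)/2}\,dK<\infty .$$

*Proof.* See appendix A.

**Lemma 4**

*For $0<\varepsilon\le1$, the set $\{K\in M^+(G):\mathrm{tr}\,K\le1,\ \lambda_{\min}(K_Y)\le\varepsilon\}$ has volume $\lesssim\varepsilon^{m/2}$.*

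*Proof.* See appendix B.

**Corollary 1**

*If $G$ is $(36n^2+n)$-connected and $C$ is a complete set of $n$ vertices, then $Z(\delta,I)<\infty$ for all $\delta>-n$.*

*Proof.* Put $\Sigma=K_A^{-1}$, and put $R_c=\mathrm{bd}(c)\cap A$ for $c\in C$. Since $\mathrm{tr}\,K^\circ=\mathrm{tr}\,K_A+\sum_cK_{cA}\Sigma K_{Ac}$, the integral over the column $K_{Ac}$ is Gaussian. It is proportional to
$$|\Sigma_{R_c}|^{-1/2}=|K_A|^{1/2}\,|K_{A\setminus R_c}|^{-1/2}.$$
A product of $n$ positive numbers is at most the sum of their $n$th powers, so
$$Z(\delta,I)\lesssim\sum_{c\in C}\int_{M^+(G_A)}|K_A|^{s+n/2}\,|K_{A\setminus R_c}|^{-n/2}e^{-\mathrm{tr}(K_A)/2}dK_A .$$
For $m=36n^2$ the graph $G_A$ is $m$-connected and $|R_c|\ge m$. Apply lemma 3 with shape $\delta+n$ and $t=n/2$, or lemma 1 if $R_c=A$. ∎

### 4.2. Gindikin's theorem

**Theorem 1**

*Let $j\ge1$ be an integer. Suppose that either*

(a) *$G$ is $145(j+1)^2$-connected; or*

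(b) *$G$ is $37j^2$-connected and contains a complete set of $j$ vertices.*

*Then $I_G(\delta,D)/\prod_{i=0}^{j-1}\Gamma\{(\delta+i)/2\}$ is holomorphic for $\mathrm{Re}\,\delta>-j$, and*
$$\Delta(G)\cap(-j,\infty)=\{0,-1,\ldots,1-j\}\cup(0,\infty).$$
*For $\delta=0,-1,\ldots,1-j$, the measure $\mu_\delta$ is carried by matrices of rank at most $p+\delta-1$.*

*Proof.* Case (b) follows from (1), corollary 1 and lemma 2 with $n=j$.

In case (a), put $n=2j+2$ and $m=36n^2$, so that $G$ is $(m+n)$-connected. Choose any set $C$ of $n$ vertices. Let $F$ be the set of missing edges within $C$, let $f=|F|$, and let $G'$ be $G$ with these edges added. From now on $Z$ and $K^\circ$ refer to $G'$ and $C$. By corollary 1,
$$Z(\delta,I)<\infty\quad\text{for }\delta>-n. \tag{3}$$
If $f=0$, lemma 2 completes the proof, so assume that $f>0$.

We remove the added edges by Fourier inversion, as Wong *et al.* (2024) do for a chordal completion. Identify $\tau\in\mathbb R^F$ with the symmetric matrix that has these entries on $F$ and zeros elsewhere. Let $\|\tau\|$ be its norm in $\mathbb R^F$. Define
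$$\Psi(\delta,D)=(2\pi)^{-f}\int_{\mathbb R^F}|D_C+i\tau|^{-(\delta+n-1)/2}\,Z(\delta,D+i\tau)\,d\tau . \tag{4}$$
Steps 1 and 2 show that (4) converges absolutely, with a locally uniform majorant, for $\mathrm{Re}\,\delta>-j$. In this region the first factor of the integrand is bounded in $\tau$, locally uniformly in $\delta$. Only $Z$ needs to be estimated.

*Step 1. Reduction to a negative moment.* Let $\rho(dK^\circ)=|K_A|^{\mathrm{Re}\,s}e^{-\mathrm{tr}(K^\circ)/2}dK^\circ$. This measure is finite by (3).

The matrix $K^\circ$ is the Gram matrix of the vectors $v_a=K_A^{1/2}e_a$, $a\in A$, and $g_c=K_A^{-1/2}K_{Ac}$, $c\in C$. The vector $g_c$ ranges over the orthogonal complement $H_c$ of $\{v_a:a\in A\setminus\mathrm{bd}(c)\}$. Let $P_c$ be the orthogonal projection onto $H_c$. Under $\rho$, and given $K_A$, the vector $g=(g_c)$ is standard normal in $H=\bigoplus_cH_c$. Moreover $\mathrm{tr}(K^\circ\tau)=\langle g,Q_\tau g\rangle$, where $Q_\tau$ is the symmetric operator on $H$ given by
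$$(Q_\tau g)_c=P_c\sum_{c'}\tau_{cc'}g_{c'} .$$

For fixed $K_A$, the function $e^{-\mathrm{tr}(K^\circ D)/2}$ is proportional to a normal density in $g$, whose concentration operator $B$ is at most $\lambda_{\max}(D)I$. Under this density, whatever its mean,
$$|E\exp(-i\langle g,Q_\tau g\rangle/2)|\le\det\{I+(B^{-1/2}Q_\tau B^{-1/2})^2\}^{-1/4}\lesssim\det(I+Q_\tau^2)^{-1/4}.$$
The second inequality follows by comparing singular values. Now use $D\ge\lambda_{\min}(D)I$ and rescale $K^\circ$, which leaves $Q_\tau$ unchanged. We obtain
$$|Z(\delta,D+i\tau)|\lesssim\int\det(I+Q_\tau^2)^{-1/4}d\rho. \tag{5}$$

Let $M_c$ be the Gram matrix of the vectors $P_cg_{c'}$, $c'\in C\setminus\{c\}$, and put $\theta=\min_c\lambda_{\min}(M_c)$. Then $\|Q_\tau g\|^2\ge2\theta\|\tau\|^2$. Since $g$ is standard normal under $\rho$,
$$\int\det(I+Q_\tau^2)^{-1/2}d\rho=\int e^{-\|Q_\tau g\|^2/2}d\rho\le\int e^{-\theta\|\tau\|^2}d\rho .$$
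The weight $(1+\|\tau\|)^{-f-1}$ is integrable on $\mathbb R^F$, and $f+\frac12\le n^2/2$. The Cauchy–Schwarz inequality therefore gives
$$\Big\{\iint\det(I+Q_\tau^2)^{-1/4}d\rho\,d\tau\Big\}^2\lesssim\iint(1+\|\tau\|)^{f+1}e^{-\theta\|\tau\|^2}d\tau\,d\rho\lesssim\int(1+\theta^{-n^2/2})\,d\rho. \tag{6}$$

*Step 2. The negative moment is finite.* A second application of Cauchy–Schwarz gives
$$\Big(\int\theta^{-n^2/2}d\rho\Big)^2\le Z(2\,\mathrm{Re}\,\delta-2,I)\int\theta^{-n^2}e^{-\mathrm{tr}(K^\circ)/2}dK^\circ. \tag{7}$$
The first factor is finite by (3), because $2\,\mathrm{Re}\,\delta-2>-n$.

For the second factor, fix $c\in C$ and put
$$Y=\{A\setminus\mathrm{bd}(c)\}\cup(C\setminus\{c\}).$$
The complement of $Y$ has at least $m$ vertices. If $K=K^\circ+W$, the Schur complement of $K_{A\setminus\mathrm{bd}(c)}$ in $K_Y$ is $M_c+W_{C\setminus\{c\}}$.

Suppose that $\mathrm{tr}\,K^\circ\le1/2$ and $\lambda_{\min}(M_c)\le\varepsilon\le1/(2n)$. For every $W$ with $0<W\le\varepsilon I$, we then have $K\in M^+(G')$, $\mathrm{tr}\,K\le1$ and $\lambda_{\min}(K_Y)\le2\varepsilon$. These matrices $W$ have volume proportional to $\varepsilon^{n(n+1)/2}$. Lemma 4 for $G'$ thus gives
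$$\mathrm{vol}\{K^\circ:\mathrm{tr}\,K^\circ\le1/2,\ \theta\le\varepsilon\}\lesssim\varepsilon^{\{m-n(n+1)\}/2}.$$
The exponent exceeds $n^2$, so $\theta^{-n^2}$ is integrable over $\{\mathrm{tr}\,K^\circ\le1/2\}$. As $\theta$ is homogeneous of degree one in $K^\circ$, the last integral in (7) is finite.

When $\mathrm{Re}\,\delta$ ranges over a compact interval, $\rho$ is dominated by the sum of the two measures at the endpoints. By (5)–(7), $\Psi(\cdot,D)$ is holomorphic for $\mathrm{Re}\,\delta>-j$.

*Step 3. Continuation.* Let $\delta>2$. Integrate the kernel over $M^+(G')$ with the vector $k_F$ of entries on $F$ held fixed. The result is a continuous function of $k_F$. Its value at zero is $I_G(\delta,D)$ and its Fourier transform is $I_{G'}(\delta,D+i\tau)$. By (1) and Fourier inversion,
$$I_G(\delta,D)=w_n(\delta)\Psi(\delta,D). \tag{8}$$
This identity extends to $\mathrm{Re}\,\delta>-j$, which proves the first assertion. By proposition 1, no non-integer in $(-j,0)$ belongs to $\Delta(G)$.

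*Step 4. Positivity.* Let $\delta\in(-j,0]$ be an integer, and put $\nu=\delta+n-1$ and $N=p+\delta-1$. The function $|D_C|^{-\nu/2}Z(\delta,D)$ is the transform of a positive measure $\mu'$. Up to a constant, $\mu'$ is the image of $|K_A|^sdK^\circ dX$ under $K=K^\circ+XX^{\mathrm T}$, with $X\in\mathbb R^{n\times\nu}$. It is carried by matrices of rank at most $N$.

Let $\varphi_\varepsilon$ be the $N(0,\varepsilon I)$ density on $\mathbb R^F$. The transform of $\varphi_\varepsilon(k_F)\mu'(dK)$ is the integral (4) with the extra factor $e^{-\varepsilon\|\tau\|^2/2}$. It tends to $\Psi(\delta,D)$ as $\varepsilon\to0$. By R.3, $\Psi(\delta,\cdot)$ is the transform of a positive measure on the matrices of rank at most $N$ with $k_F=0$.

It remains to show that this measure is not zero. Since $p-N\le j$, we may take vectors $v_i\in\mathbb R^N$ for $G$ as in R.4. Their Gram matrix has $K_A>0$ and $k_F=0$, and it corresponds to a point $(K^\circ,X)$.

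Keep the vectors $v_a$, $a\in A$, fixed. The free entries of $K_{Ac}$ and the row $X_c$ are then linear coordinates for $v_c$ in the orthogonal complement of $\{v_a:a\in A\setminus\mathrm{bd}(c)\}$. The vertex $c$ has fewer than $N$ non-neighbours in $G$, so their vectors are linearly independent. Hence $v_c$ can be moved within this complement so as to change its inner products with its non-neighbours in $C$ arbitrarily.

Taking the vertices of $C$ in turn shows that the map $(K^\circ,X)\mapsto k_F$ has a surjective derivative at our point. A neighbourhood of the point therefore gives $k_F$ a density that is bounded below near zero. It follows that $\Psi(\delta,I)>0$. By (8), $\Lambda_\delta(D)=\Psi(\delta,D)/\Psi(\delta,I)$, and so $\delta\in\Delta(G)$. ∎

## 5. Non-integer shapes

Let $G_n$ consist of two disjoint complete sets $A$ and $C$, each with $n$ vertices, joined by a perfect matching. This graph is $n$-connected.

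**Theorem 2**

*Let $r\ge2$ and $n$ be integers with $r(r-1)<n<r(r+1)$, and put $\delta_0=1-r-n/r$. Then*
$$\Delta(G_n)\cap[\delta_0,\infty)=\{\delta_0\}\cup\{\delta\in\mathbb Z:\delta_0<\delta\le0\}\cup(0,\infty).$$
*Under $\mu_{\delta_0}$ we have $K_{AC}=0$, and both $K_A$ and $K_C$ have rank $n-r$.*

*Proof.* Put $\gamma=(n-n/r)/2$. The assumptions give $n>r$ and $r-1<n/r<r+1$. Consequently $r$ is the unique positive integer that minimizes $q+n/q$, and
$$\delta_0>-n,\qquad\delta_0+2r>0,\qquad2\gamma>\max(r-1,\,n-r-1). \tag{9}$$
We show that $Z$ in (1) converges for $\delta>\delta_0$, compute its residue at $\delta_0$, and then recognize $\Lambda_{\delta_0}$ as a mixture of Wishart transforms.

*Step 1. The residue.* Separate the $r$ smallest eigenvalues of $K_A$ from the others by writing
$$K_A=t\,UYU^{\mathrm T}+U_\perp K_1U_\perp^{\mathrm T},\qquad K_{AC}=\sqrt t\,B,\qquad B=\mathrm{diag}(b).$$
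Here $(U,U_\perp)$ is orthogonal, $U$ is $n\times r$ with rows $u_i^{\mathrm T}$, and $Y>0$ has trace one. Let $y_1<\cdots<y_r$ be the eigenvalues of $Y$ and $\lambda_l$ those of $K_1$. With $dU$ the uniform distribution, the Weyl integration formula gives
$$dK_A\propto t^{r(r+1)/2-1}\prod_{k,l}(\lambda_l-ty_k)\,dt\,dY\,dK_1\,dU\quad\text{on }\{ty_r<\min_l\lambda_l\}.$$
Since $rs+r(r+1)/2+n/2=r(\delta-\delta_0)/2$, we have
$$Z(\delta,D)\propto\int_0^\infty t^{r(\delta-\delta_0)/2-1}h(t,\delta)\,dt,$$
where
$$h(t,\delta)=\int|Y|^s|K_1|^s\prod_{k,l}(\lambda_l-ty_k)\,e^{-\mathrm{tr}(K^\circ D)/2}\,db\,dY\,dK_1\,dU .$$
If $D\ge2aI$, the integrand of $h$ is at most
$$e^{-at}\,|K_1|^{s+r}e^{-a\,\mathrm{tr}K_1}\,|Y|^s\exp\Big(-a\sum_ib_i^2\,u_i^{\mathrm T}Y^{-1}u_i\Big). \tag{10}$$

We check that (10) is integrable for $\delta\ge\delta_0$. The integral over $K_1$ is finite because $s+r>-1$, by (9). The integral over $b$ is proportional to $\prod_i(u_i^{\mathrm T}Y^{-1}u_i)^{-1/2}$.

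For fixed $Y$, the images under $U$ of its first two eigenvectors can be generated by orthonormalizing two independent standard normal vectors $\xi,\xi'$. With $L=\|\xi\|^2+\|\xi'\|^2$, the quantity $u_i^{\mathrm T}Y^{-1}u_i$ is at least $\xi_i^2/(Ly_1)$ and at least $\xi_i'^2/L$. Hence, for $0<\eta<1$,
$$\int\prod_i(u_i^{\mathrm T}Y^{-1}u_i)^{-1/2}dU\le y_1^{n(1-\eta)/2}\,E\Big(L^{n/2}\prod_i|\xi_i|^{\eta-1}|\xi_i'|^{-\eta}\Big)\lesssim y_1^{n(1-\eta)/2}.$$
The Vandermonde factor in $dY$ is at most $\prod_ky_k^{k-1}$, and $y_r\ge1/r$. So the integral over $Y$ is finite provided that
$$qs+q(q+1)/2+n(1-\eta)/2>0,\qquad q=1,\ldots,r-1 .$$
At $\eta=0$ the left side equals $q(\delta-1+q+n/q)/2$. This is positive by the minimizing property of $r$, so a small $\eta$ will do.

Thus $Z(\delta,I)<\infty$ for $\delta>\delta_0$, and lemma 2 determines $\Delta(G_n)$ on $(\delta_0,\infty)$. By dominated convergence, $(\delta-\delta_0)Z(\delta,D)$ tends to a positive multiple of $h(0,\delta_0)$ as $\delta\downarrow\delta_0$.

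At $t=0$ the matrix $K^\circ$ is block diagonal, with blocks $U_\perp K_1U_\perp^{\mathrm T}$ and $BUY^{-1}U^{\mathrm T}B$. Integrate out $K_1$ by R.1, and use (2) with $\delta_0+n-1=2\gamma-r$. This gives
$$\Lambda_{\delta_0}(D)\propto\int|U_\perp^{\mathrm T}D_AU_\perp|^{-\gamma}\,|D_C|^{r/2-\gamma}J_U(D_C)\,dU<\infty, \tag{11}$$
where, for a positive definite $n\times n$ matrix $S$,
$$J_U(S)=\int_{\mathrm{tr}Y=1}|Y|^{(\delta_0-2)/2}\int_{\mathbb R^n}\exp\{-\mathrm{tr}(SBUY^{-1}U^{\mathrm T}B)/2\}\,db\,dY .$$
When $\delta_0$ is not an integer, Gindikin's theorem shows that $|D_C|^{r/2-\gamma}$ alone is not the transform of a positive measure. We must show that its product with $J_U(D_C)$ is.

*Step 2. Positivity.* Fix $U$ outside a null set, so that $J_U$ is finite and any $r$ rows of $U$ are linearly independent. After integration over $b$, the integrand of $J_U$ times Lebesgue measure is invariant under dilations of $Y$. We may therefore use any cross-section of the cone.

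Substitute $Y^{-1}=TT^{\mathrm T}$, and let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^{r\times r}$. Then
$$J_U(S)\propto\int|\det T|^{n/r-r}\int_{\mathbb R^n}\exp[-\mathrm{tr}\{(BUT)^{\mathrm T}S(BUT)\}/2]\,db\,\sigma(dT).$$
Let $X$ be an $n\times r$ matrix with independent $N(0,S)$ columns and with rows $x_i^{\mathrm T}$. The exponential above is the characteristic function at $b$ of the vector $(u_i^{\mathrm T}Tx_i)_{i\le n}$. Its integral over $b$ is proportional to the density of this vector at zero. Writing $\mathbf d$ for the Dirac mass at zero, we obtain
$$|S|^{r/2}J_U(S)\propto\int e^{-\mathrm{tr}(X^{\mathrm T}S^{-1}X)/2}\,\omega(dX), \tag{12}$$
$$\omega(dX)=\int|\det T|^{n/r-r}\prod_{i=1}^n\mathbf d(u_i^{\mathrm T}Tx_i)\,\sigma(dT)\,dX .$$

The measure $\omega$ is positive and does not depend on $S$. It is a mixture of Lebesgue measures on the subspaces $\{X:x_i\perp T^{\mathrm T}u_i\text{ for all }i\}$. For non-singular $T$ such a subspace contains a matrix of rank $r$: take as $x_1,\ldots,x_r$ a cyclic shift of the basis dual to $T^{\mathrm T}u_1,\ldots,T^{\mathrm T}u_r$. Hence $\omega$ is carried by matrices of rank $r$.

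Next we compute the effect on $\omega$ of replacing $X$ by $XE$, for $E\in GL_r$. There are three factors.

- Lebesgue measure $dX$ contributes $|\det E|^n$.
- In the Dirac factors $T$ becomes $T'=TE^{\mathrm T}$. Expressing $|\det T|^{n/r-r}$ through $T'$ contributes $|\det E|^{r-n/r}$.
- The resulting integrand is homogeneous of degree $-r^2$ in $T'$. The spherical integral of such a function changes, under a linear substitution, by the reciprocal of the absolute determinant. This contributes $|\det E|^{-r}$.

The product of these factors is $|\det E|^{2\gamma}$.

It follows that $|X^{\mathrm T}X|^{-\gamma}\omega(dX)$ is invariant under $GL_r$. It is therefore the product of Haar measure on $GL_r$ and a positive measure $\bar\omega$ on the $r$-dimensional subspaces of $\mathbb R^n$. Represent a subspace by an orthonormal basis $O$, with orthonormal complement $O_\perp$. Integration over $GL_r$ in (12), which converges because $2\gamma>r-1$, gives
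$$|S|^{r/2}J_U(S)\propto\int|O^{\mathrm T}S^{-1}O|^{-\gamma}\,\bar\omega(dO).$$
By Jacobi's identity, $|S|\,|O^{\mathrm T}S^{-1}O|=|O_\perp^{\mathrm T}SO_\perp|$. Writing $\bar\omega_U$ to show the dependence on $U$, (11) becomes
$$\Lambda_{\delta_0}(D)\propto\iint|U_\perp^{\mathrm T}D_AU_\perp|^{-\gamma}\,|O_\perp^{\mathrm T}D_CO_\perp|^{-\gamma}\,\bar\omega_U(dO)\,dU .$$
Since $2\gamma>n-r-1$, each factor is the transform of a Wishart measure of full rank on a subspace of dimension $n-r$. This proves that $\delta_0\in\Delta(G_n)$, and it gives the stated form of $\mu_{\delta_0}$. ∎

**Corollary 2**

(i) *Every rational number is congruent modulo one to a negative element of $\Delta(G)$ for some graph $G$.*

(ii) *For every $\kappa\ge3$ there is a $\kappa$-connected graph whose Gindikin set contains a non-integer in $(-2\sqrt{\kappa+1},0)$. In particular, the order $j^2$ cannot be lowered in either case of theorem 1.*

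*Proof.* For (i), take $n=r^2-a$ with $0\le a<r$. Then $\delta_0=1-2r+a/r$.

For (ii), one of $n=\kappa$ and $n=\kappa+1$ is neither a square nor a product of two consecutive integers. For this $n$, theorem 2 applies and $\delta_0$ is not an integer. Moreover $(r+n/r)^2=4n+(r-n/r)^2<4n+1$, so $\delta_0>-2\sqrt n$. The graph $G_n$ contains a complete set of $n$ vertices, so the example also covers case (b). ∎

Example 1. The graph $G_3$ is the triangular prism. With $r=2$, theorem 2 gives
$$\Delta(G_3)\cap[-5/2,\infty)=\{-5/2,-2,-1,0\}\cup(0,\infty).$$
At $\delta=-5/2$ the matrix $K$ is block diagonal, with blocks $xx^{\mathrm T}$ and $yy^{\mathrm T}$ for $x,y\in\mathbb R^3$. The rescaling of rows and columns used in proposition 1 now determines $\mu_{-5/2}$. Up to a constant, it is the image of $\prod_i|x_iy_i|^{-1/2}dx\,dy$. For $D=I$ the six coordinates are thus independent, and each is a random sign times the square root of a chi-squared variable with $1/2$ degree of freedom.

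## 6. Discussion

Theorems 1 and 2 determine, up to a constant factor, how far connectivity alone forces Gindikin's pattern. For $\kappa$-connected decomposable graphs the pattern holds down to $\delta=-\kappa$. For all $\kappa$-connected graphs it holds above $2-\sqrt{\kappa/145}$, and it can fail above $-2\sqrt{\kappa+1}$. We have not tried to optimize the constant 145.

The square root comes from a count of dimensions. In $G_n$ the null spaces of the two blocks have dimension $r$, and only $n$ edges are available to control their $r^2$ interactions. A square root also appears in the maximum likelihood threshold of complete bipartite graphs (Blekherman & Sinn, 2019). The case $n=4$, $r=2$ of theorem 2 gives $\delta_0=-3$, that is $p+\delta_0-1=4$. The complement of $G_4$ is the cube, and this pole of $Z$ agrees with the infinite mass found by Kunszenti-Kovács *et al.* (2024) for the cube in $\mathbb R^4$.

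The part of $\Delta(G)$ below the ranges treated here remains undetermined, except that it is finite and rational. In particular, we do not know whether $-5/2$ is the largest negative non-integer shape that occurs for any graph.

## Appendix

### A. Proof of lemma 3

We first prove the combinatorial statement that supplies the elimination order. For a set function $g$ write $g(S\mid P)=g(S\cup P)-g(P)$. If $g$ is non-decreasing and submodular, this quantity is non-negative, non-decreasing in $S$ and non-increasing in $P$.

Given an ordering of $Y=V\setminus R$, let $P_v$ consist of $R$ and the vertices of $Y$ up to and including $v$. For $v\in R$ put $P_v=R$.

**Lemma 5**

*Let $G$ be $m$-connected with $m\ge30$, and let $|R|\ge m$. Let $g$ be a non-decreasing submodular function on the subsets of $V$ with $g(\emptyset)=g(R)=0$. Then $Y$ can be ordered so that the numbers $q(v)=g\{\mathrm{bd}(v)\mid P_v\}$ satisfy*
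$$Q:=\sum_{v\in V}q(v)\ge\frac{\sqrt m}{6}\,g(V).$$

*Proof.* Put $h=\sqrt{m/6}$ and $\mathrm{cl}(y)=\{y\}\cup\mathrm{bd}(y)$. Start from $P=R$ and add vertices to $P$ by the following rule until $P=V$. The order of addition is the required ordering.

- *Free step.* If some $y\notin P$ satisfies $g\{\mathrm{cl}(y)\mid P\}\ge(h+1)g(y\mid P)$, add $y$.
- *Forced step.* Otherwise choose $x\notin P$ that minimizes $g(x\mid P)$, and add all of $\mathrm{cl}(x)\setminus P$ in any order. Call $a=g(x\mid P)$ the size of the step. It is positive, since no free step was available.

A free step increases $g(P)$ by $g(y\mid P)\le q(y)/h$. A forced step increases it by less than $(h+1)a$. Hence
$$g(V)\le Q/h+(h+1)\sum_{\text{forced}}a. \tag{13}$$
We show that $m\sum a\le6Q$.

The *phase* of a forced step of size $a$ begins with that step. It ends just before the next forced step of size at least $a/2$, or at termination. Let $P$ and $P'$ be the sets at its beginning and at its end. Then
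$$g(y\mid P)\ge a\ \text{ for }y\notin P,\qquad g(z\mid P')\ge a/2\ \text{ for }z\notin P'. \tag{14}$$
If two phases contain the addition of the same vertex, the later phase starts inside the earlier one and so has less than half its size. In any family of phases that share an addition, the sizes therefore sum to at most twice the size of the earliest.

Consider a forced step with vertex $x$ and size $a$. Take $m$ paths from $x$ to $R$ as in R.5. On each path, let $z$ be the first vertex outside $P'\setminus P$ and let $y$ be its predecessor.

- If $z\notin P'$, charge $a$ to $y$. Here $y\ne x$, because $\mathrm{cl}(x)\subseteq P'$. Call this a charge of the first kind.
- If $z\in P$, charge $a$ to $z$. Call this a charge of the second kind.

The step charges $m$ distinct vertices, so the total of all charges is $m\sum a$.

Suppose that $v$ receives a charge $a$ of the first kind. Then $v$ is added during that phase, and (14) gives
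$$q(v)\ge g(z\mid P_v)\ge g(z\mid P')\ge a/2 .$$
All such phases share the addition of $v$. The charges of the first kind on $v$ therefore total at most $4q(v)$.

For charges of the second kind on $v$, let $y_1,y_2,\ldots$ be the neighbours of $v$ outside $P_v$, in order of addition. Each phase that makes such a charge starts from a set $P\supseteq P_v$ and contains the addition of some $y_l$. Assign the phase to the first $y_l$ added in it. Its initial set then contains $y_1,\ldots,y_{l-1}$. By (14), its size is at most $g(y_l\mid P_v\cup\{y_1,\ldots,y_{l-1}\})$. The phases assigned to $y_l$ share an addition, so the charges of the second kind on $v$ total at most
$$2\sum_lg(y_l\mid P_v\cup\{y_1,\ldots,y_{l-1}\})=2q(v).$$

Thus $m\sum a\le6Q$. By (13), $g(V)\le Q(2\sqrt{6/m}+6/m)$, and this is at most $6Q/\sqrt m$ when $m\ge30$. ∎

*Proof of lemma 3.* Put $\Sigma=K_Y^{-1}$ and $U=K_R-K_{RY}\Sigma K_{YR}$. Then $|K|=|K_Y||U|$ and
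$$\mathrm{tr}\,K=\mathrm{tr}\,K_Y+\sum_{v\in R}K_{vY}\Sigma K_{Yv}+\mathrm{tr}\,U .$$
Given $K_Y$ and $K_{YR}$, the matrix $U$ has prescribed values at the missing edges of $G_R$. By lemma 1 its integral is bounded by a constant. After the Gaussian integration over $K_{YR}$, it remains to prove that
$$\int_{M^+(G_Y)}|K_Y|^s\,|\Sigma|^t\prod_{v\in R}|\Sigma_{\mathrm{bd}(v)\cap Y}|^{-1/2}\,e^{-\mathrm{tr}(K_Y)/2}\,dK_Y<\infty. \tag{15}$$

For an ordering $\pi$ of $Y$ and for $v\in Y$, let $\Sigma^{(v)}=(K_{V\setminus P_v})^{-1}$. This is the Schur complement of $\Sigma_{P_v\cap Y}$ in $\Sigma$. Define
$$w_\pi(K_Y)=\prod_{v\in Y}\big|\Sigma^{(v)}_{\mathrm{bd}(v)\setminus P_v}\big|^{1/2}.$$
We claim that
$$\int_{M^+(G_Y)}|K_Y|^s\,w_\pi(K_Y)\,e^{-\mathrm{tr}(K_Y)/4}\,dK_Y<\infty. \tag{16}$$
To see this, let $v$ be the first vertex of $Y$ and $b$ the off-diagonal part of its row in $K_Y$. Put $\lambda=k_{vv}-b^{\mathrm T}\Sigma^{(v)}b$, so that $|K_Y|=\lambda|K_{Y\setminus\{v\}}|$. The weight $w_\pi$ does not involve $(\lambda,b)$. The integral over $\lambda$ is finite because $s>-1$. The Gaussian integral over $b$ cancels the factor of $w_\pi$ that belongs to $v$. Induction gives (16).

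Now fix $K_Y$ and put $L=1+\mathrm{tr}\,K_Y$. The function $g(S)=\log|L\,\Sigma_{S\cap Y}|$ is submodular by the Hadamard–Fischer inequality. It is non-decreasing because $L\Sigma\ge I$. Since $2t\le\sqrt m/6$, lemma 5 gives an ordering $\pi$, depending on $K_Y$, for which $2t\,g(V)\le Q$. Exponentiating this inequality gives
$$|\Sigma|^t\prod_{v\in R}|\Sigma_{\mathrm{bd}(v)\cap Y}|^{-1/2}\le L^{p^2}\,w_\pi(K_Y).$$
The left side is thus at most $L^{p^2}\sum_\pi w_\pi$, where the sum is over the finitely many orderings. The power of $L$ is absorbed by $e^{-\mathrm{tr}(K_Y)/4}$, and (15) follows from (16). ∎

### B. Proof of lemma 4

We replace the diagonal of $K_Y$ by a column of its inverse. This change of variables was used, for M-matrices, by Sabot *et al.* (2017).

Let $\Sigma=K_Y^{-1}=\{\sigma_{vw}\}$. It suffices to treat the part of the set on which a given $y\in Y$ maximizes $\sigma_{yy}$. Put $\lambda=1/\sigma_{yy}$ and $\psi=\lambda\Sigma e_y$, and extend $\psi$ by zero on $R$. Then
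$$K_Y\psi_Y=\lambda e_y,\qquad\psi_y=1,\qquad|\psi_v|\le1,\qquad\lambda\le\min(1,p\varepsilon).$$
Let $Y_0$ be the connected component of $y$ in $G_Y$, and let $Y_1=Y_0\setminus\{y\}$. The vector $\psi$ vanishes outside $Y_0$. On $Y_0$ its entries are rational functions of $K$ that are not identically zero, so they are non-zero almost everywhere.

Keep the other entries of $K$ fixed and write
$$k_{vv}=\Big(\lambda1_{\{v=y\}}-\sum_{w\in\mathrm{bd}(v)}k_{vw}\psi_w\Big)\Big/\psi_v,\qquad v\in Y_0 .$$
The absolute Jacobian of these diagonal entries with respect to $(\lambda,\psi_{Y_1})$ is
$$|K_{Y_1}|\prod_{v\in Y_1}|\psi_v|^{-1}\le\prod_{v\in Y_1}|\psi_v|^{-1}. \tag{17}$$

Fix $(\lambda,\psi)$. We bound the volume available to the other free entries of $K$, all of which lie in $[-1,1]$. Put $z_v=|\psi_v|$ for $v\in Y_0$ and $z_v=\sqrt\lambda$ for $v\in R$. Then
$$\Big|\sum_{w\in\mathrm{bd}(v)}k_{vw}\psi_w\Big|\le z_v,\qquad v\in Y_1\cup R. \tag{18}$$
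For $v\in Y_1$ the left side equals $k_{vv}|\psi_v|$. For $v\in R$ it is $|e_v^{\mathrm T}K\psi|\le(k_{vv}\,\psi^{\mathrm T}K\psi)^{1/2}$, and $\psi^{\mathrm T}K\psi=\lambda$.

For $v\in Y_1\cup R$, let $w(v)$ be a neighbour in $Y_0$ with the largest value of $z_w$, if there is one. Call $v$ active if $z_{w(v)}>z_v$. The edges $\{v,w(v)\}$ of the active vertices are distinct. The linear form (18) at $v$ involves the variable $k_{v'w(v')}$ only if $v'=v$ or $w(v')=v$, and in the second case $z_{v'}<z_v$. So the forms at the active vertices are triangular in these variables, with diagonal coefficients $\psi_{w(v)}$. The available volume is therefore $\lesssim\Pi$, where
$$\Pi=\prod_{v\in Y_1\cup R}\pi_v,\qquad\pi_v=\begin{cases}z_v/z_{w(v)}&\text{if }v\text{ is active},\\ 1&\text{otherwise.}\end{cases}$$

Each factor satisfies $\pi_v\le1$, and $\pi_v\le z_v/z_w$ for every neighbour $w\in Y_0$ of $v$. Along a path from $y$ to $v$ whose earlier vertices lie in $Y_0$, these bounds telescope to $z_v$. Hence $\Pi\le|\psi_v|$ for every $v\in Y_1$. The $m$ paths of R.5 from $y$ to $R$ use disjoint sets of factors, so also $\Pi\le\lambda^{m/2}$. A weighted geometric mean of these bounds gives
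$$\Pi\le\lambda^{(m-1)/2}\prod_{v\in Y_1}|\psi_v|^{1/(mp)} .$$
Multiply by (17) and integrate over $|\psi_v|\le1$ and $\lambda\le p\varepsilon$. The result is $\lesssim\varepsilon^{(m+1)/2}\le\varepsilon^{m/2}$. ∎
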